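# The Sharp Computational Threshold of Semi-Symmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-symmetric tensor PCA (SS-TPCA) extracts a rank-$r$ principal network and a vector of loadings from $T$ networks on $p$ common vertices. Under Gaussian noise, we determine the signal strength $d$ at which this becomes tractable, including the constant:
$$d_c^2=\frac{p}{1-\big(1-r/\sqrt{2T}\big)_+^2}.$$
Above this threshold, SS-TPCA with a new polynomial-time initialization estimates the principal network as accurately as PCA with known loadings. Below it, polynomials of degree up to a constant multiple of $\min\{r^2,T,p\}$ have vanishing correlation with a principal network that has Gaussian factors. The statistical–computational gap therefore closes exactly at $r=\sqrt{2T}$. For $1\ll r\ll\sqrt T$, low rank lowers the threshold for $d^2$ by a factor of two relative to classical PCA on the edge weights, and not at all if the networks have no self-loops. We also find the optimal low-degree accuracy for the loadings below the threshold, and the threshold for principal networks with unequal eigenvalues.

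## 1 Introduction

Principal components analysis can summarize a collection of networks in two ways. One may write the edge weights of each network as a row and apply classical PCA. Or one may require the principal component to be a low-rank network. Weylandt and Michailidis (2022), building on Zhang et al. (2019), developed the second approach as SS-TPCA and showed that its error is governed by the number of vertices rather than the number of edges.

Their guarantee needs a strong signal and a starting point already close to the true loadings, and they suspected that the second condition was partly an artifact. This leaves open the question that decides when the method can be used. Without a warm start, how weak can a principal network be and still be found efficiently, and how much does its low rank help?

We answer this in the Gaussian model of their simulations. The tensor $\mathcal X\in\mathbb R^{p\times p\times T}$ has slices
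$$X_t=d\,u_{*t}\,S+E_t,\qquad S=V_*V_*^\top,\qquad t=1,\dots,T.\tag{1}$$
Here $V_*\in\mathbb R^{p\times r}$, $u_*\in\mathbb R^T$, and the $E_t$ are independent GOE matrices, with variance 1 off the diagonal and 2 on it. The answer is expressed through
$$\lambda=\frac{d^2}{p},\qquad \tau=\frac r{\sqrt{2T}},\qquad \lambda_c=\frac1{1-(1-\tau)_+^2}.\tag{2}$$

### 1.1 Selected Background and Related Work

Weylandt and Michailidis (2022) assume $d\gtrsim r\sqrt{pT}$. Liu et al. (2023) remove the warm start by a spectral initialization, which they show succeeds when
$$d\gtrsim r^{-1/2}\big(\sqrt p\,T^{1/4}+\sqrt T\big)\sqrt{\log T}+\sqrt p+\sqrt T.$$
For closely related models, Zhang and Xia (2018), Lyu and Xia (2023), Lei et al. (2024) and Agterberg (2026) give evidence of a statistical–computational gap. Their hard instances have bounded rank, and their bounds concern the order of the threshold.

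At bounded rank no sharp constant is expected, because a larger polynomial running time buys a better constant (Wein et al., 2019; Li, 2025). Kunisky et al. (2024) and Fu and Sohn (2026) prove corresponding bounds for estimation. We show that a sharp threshold emerges in (1) once the rank grows.

Our lower bound is in the low-degree framework of Schramm and Wein (2022). Sohn and Wein (2025) obtained the first sharp estimation thresholds at polynomial degree, including one for a single spiked matrix of growing rank. For a rank-one spiked matrix, Li (2026) and Fu et al. (2026) showed that polynomials of growing degree cannot beat approximate message passing. We start from Li's averaged conditional-cumulant inequality. What is new is its evaluation for a tensor, uniformly in the rank, by a spanning-tree argument. The dominant terms resemble the cactus diagrams of large-$N$ vector models (Moshe and Zinn-Justin, 2003).

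Our algorithm starts from a vector of traces, as in Anandkumar et al. (2017). It is a message passing scheme with orthogonal increments, in the spirit of Montanari (2019), and we analyze it by the conditioning method of Bolthausen (2014).

### 1.2 Notation

We write $\mathcal X\bar\times_3w=\sum_tw_tX_t$. The norm $\|\cdot\|$ is Euclidean or Frobenius. All limits are taken with
$$p,T\to\infty,\qquad r=o(p),\qquad T=o(p^2),$$
so there are fewer networks than edges.

A sequence of signals is *regular* if $\|u_*\|\to1$ and $\|V_*^\top V_*-I\|_{\rm op}\to0$. This includes exactly orthonormal factors. Under the *Gaussian prior*, the entries of $u_*$ and $V_*$ are independent, with laws $N(0,1/T)$ and $N(0,1/p)$. Such signals are regular in probability, so our upper bounds apply to them too.

For $V\in\mathbb R^{p\times r}$ with orthonormal columns, the *overlap* is $\operatorname{Ov}(V)=r^{-1}\|V^\top V_*\|^2$. Under the Gaussian prior, for $x=S$ or $x=u_*$, let
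$$\operatorname{Corr}_{\le D}(x)=\sup_f\frac{\mathbb E\langle f(\mathcal X),x\rangle}{\sqrt{\mathbb E\|f(\mathcal X)\|^2\,\mathbb E\|x\|^2}},$$
where each entry of $f$ is a polynomial of degree at most $D$.

### 1.3 Our Contributions

We give an efficient algorithm that succeeds above $\lambda_c$, and we prove that low-degree polynomials fail below $\lambda_c$. Together these results measure the computational value of the low-rank constraint.

Section 2 describes the algorithm. Section 3 states the theorems, compares them with classical PCA and sketches the arguments. Section 4 discusses limitations. Complete proofs are in the Supplementary Materials.

## 2 Initializing SS-TPCA

Given a unit vector $u^{(0)}$, SS-TPCA alternates the updates
$$V^{(k+1)}=\text{top $r$ eigenvectors of }\mathcal X\bar\times_3u^{(k)},\qquad u^{(k+1)}\propto\big(\operatorname{Tr}V^{(k+1)\top}X_tV^{(k+1)}\big)_{t\le T},\tag{3}$$
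with $u^{(k+1)}$ normalized. We order eigenvalues algebraically rather than by magnitude, so that each update is an exact block least squares step.

For a fixed unit vector $w$, the top eigenvectors of $\mathcal X\bar\times_3w$ are informative only if $\sqrt\lambda\langle w,u_*\rangle>1$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). Below this level the signal is spread through the whole spectrum. We collect it with a polynomial filter.

Define rescaled Chebyshev polynomials $U_n=U_n(M;s)$ by $U_0=I$, $U_1=M$ and $U_{n+1}=MU_n-sU_{n-1}$. In model (1) put $m_n=1$ for all $n$; other values arise in Section 3.2. Let
$$\phi(\gamma)=\frac\gamma{1+\gamma},\qquad\Gamma_L(s)=\sum_{n=0}^Lm_{n+1}^2s^n,\qquad F_{\lambda,L}(s)=\lambda\,\phi\big(\lambda\tau^2\Gamma_L(s)\big).$$
We write $\Gamma$ and $F_\lambda$ when $L=\infty$.

**Algorithm 1 (Chebyshev initialization).**

- Input: $\mathcal X$, $\lambda$, $r$, and integers $K,L\ge1$.
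- Initialize: $s_0=0$ and $z_0=0\in\mathbb R^T$.
- For $k=0,\dots,K-1$:
  1. Set $M_k=p^{-1/2}\mathcal X\bar\times_3z_k$ and $R_k=\sum_{n=0}^Lm_{n+1}U_n(M_k;s_k)$.
  2. Orthonormalize $R_k$ against $B_0,\dots,B_{k-1}$ in the inner product $(A,B)=p^{-1}\operatorname{Tr}AB$. Call the result $B_k$.
  3. Orthonormalize $(\operatorname{Tr}X_tB_k)_{t\le T}$ against $w_0,\dots,w_{k-1}$. Call the result $w_k$.
  4. Set $s_{k+1}=F_{\lambda,L}(s_k)$ and $z_{k+1}=z_k+\sqrt{s_{k+1}-s_k}\,w_k$.
- Return $u^{(0)}=z_K/\sqrt{s_K}$.

### 2.1 Algorithmic Concerns

For fixed $K$ and $L$, Algorithm 1 takes $O(p^2T+p^3)$ operations and uses no sample splitting. The numbers $s_k$ do not depend on the data, so $K$ can be chosen in advance. The two orthonormalizations replace the Onsager corrections of ordinary message passing.

## 3 The Threshold of SS-TPCA

Fix $\varepsilon\in(0,1)$ and put $q=(1+\varepsilon)^{1/3}$.

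**Theorem 1.** *Suppose the signal is regular and $\lambda\ge(1+\varepsilon)\lambda_c$. There is $L=L(\varepsilon)$ for which the first $K$ with $s_K\ge q$ is bounded in terms of $\varepsilon$. Start (3) from the output of Algorithm 1 with these parameters. Then for every $\eta>0$ there is $k_0$ such that, with probability tending to one,*
$$\|u^{(k)}-u_*\|\le\eta\quad\text{and}\quad\big|\operatorname{Ov}(V^{(k)})-(1-1/\lambda)\big|\le\eta\qquad\text{for all }k\ge k_0.$$

The value $1-1/\lambda$ is the overlap of the top eigenspace of $\mathcal X\bar\times_3u_*$, which uses the true loadings.

**Theorem 2.** *There are $c,C>0$, depending only on $\varepsilon$, such that the following holds for all $p,T,r$ under the Gaussian prior. If $\lambda\le(1-\varepsilon)\lambda_c$ and $D\le c\min\{r^2,T,p\}$, then*
$$\operatorname{Corr}_{\le D}^2(S)\le Cr/p.$$

The constant estimator $I$ already attains order $r/p$. To locate the gap, we record the statistical threshold, which follows from standard arguments.

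**Proposition 3.** *If $\lambda\le1-\varepsilon$, every estimator has vanishing correlation with $S$ under the Gaussian prior. If $\lambda\ge1+\varepsilon$, $T=o(pr)$ and the signal is regular, the global least squares estimator has overlap $1-1/\lambda+o_P(1)$.*

Thus, for $r\to\infty$ and $T=o(pr)$, the range in which recovery is possible but low-degree hard is $1<\lambda<\lambda_c$. This range is empty exactly when $r\ge\sqrt{2T}$. For smaller ranks, the overlap attained just above the threshold is already $(1-\tau)^2$, so the transition is discontinuous.

Below the threshold the loadings can still be partly estimated, and Algorithm 1 does this as well as any low-degree method.

**Theorem 4.** *Under the Gaussian prior, suppose $r\to\infty$, $\lambda\le(1-\varepsilon)\lambda_c$, $\lambda\tau\to a\in(0,\infty)$ and $\lambda\tau^2\to b<\infty$. Let $s_*$ be the smaller root of $s(1+b-s)=a^2$. If $D=o(\min\{r^2,p\})$, then*
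$$\limsup\lambda\operatorname{Corr}_{\le D}^2(u_*)\le s_*.$$
*For fixed $K,L$, the quantity $\lambda\langle u^{(0)},u_*\rangle^2$ converges in probability, and its limit tends to $s_*$ as $K,L\to\infty$.*

### 3.1 Connection with Classical PCA

Classical PCA works with the $T\times\binom p2$ matrix of edge weights. Its loading vector becomes correlated with $u_*$ at $\lambda=1/\tau$ (Feldman, 2023; see Section D). For $\tau\le1$, this exceeds $\lambda_c$ by the factor $2-\tau$.

Algorithm 1 begins with the traces of the slices, which are unavailable for networks without self-loops. The next result shows that the factor $2-\tau$ depends on the diagonal.

**Theorem 5.** *Under the Gaussian prior, suppose only the off-diagonal part $\mathcal X^\circ$ of $\mathcal X$ is observed.*

*(a) The conclusion of Theorem 2 holds whenever $\lambda\le(1-\varepsilon)/\tau$.*

*(b) Suppose $r=o(\sqrt T)$ and $\lambda\tau\to a\in(1,\infty)$. Let $\hat u$ be the loading vector of classical PCA. Let $\hat V$ consist of the top or the bottom $r$ eigenvectors of $\mathcal X^\circ\bar\times_3\hat u$, whichever have the larger absolute eigenvalue sum. Then $\operatorname{Ov}(\hat V)\to1$ in probability.*

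| Estimators | Threshold for $d^2$ |
|---|---|
| All estimators, when $T=o(pr)$ | $p$ |
| Low-degree bound, attained by Algorithm 1 and SS-TPCA | $\tfrac12\,p\sqrt{2T}/r$ |
| Low-degree bound without self-loops, attained by classical PCA and truncation | $p\sqrt{2T}/r$ |

*Table 1. Thresholds for $1\ll r\ll\sqrt T$, up to a factor $1+o(1)$. At fixed signal per network, the factor of two in $d^2$ is a factor of four in the number of networks.*

In this regime, low rank lowers the statistical threshold by an unbounded factor. It lowers the low-degree threshold by a factor of at most two.

### 3.2 Unequal Eigenvalues

Now let $S=V_*\Lambda V_*^\top$, where $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_r)$ is deterministic with entries in $[-1,1]$. Put $m_n=r^{-1}\operatorname{Tr}\Lambda^n$. Assume that $|m_1|\ge c_0>0$, and that for each $\delta>0$ the fraction of the $\ell_i$ exceeding $1-\delta$ is bounded away from zero. Define
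$$\lambda_c=\sup_{0<s<1}\left\{\frac s2+\sqrt{\frac{s^2}4+\frac s{\tau^2\Gamma(s)}}\right\}.\tag{4}$$
For $\Lambda=I$ this agrees with (2).

**Theorem 6.** *With $\lambda_c$ given by (4), Theorem 2 holds with constants depending on $\varepsilon$ and $c_0$. If instead $\lambda\ge(1+\varepsilon)\lambda_c$ and the signal is regular, then Algorithm 1 with bounded $K,L$, followed by one $V$-update, has overlap bounded away from zero with probability tending to one.*

### 3.3 Sketch of Proof of Theorems 1 and 2

Both proofs lead to the map $F_\lambda$.

For the algorithm, suppose $M_k$ behaves like $sS+\sqrt sW$, where $W$ is a normalized GOE matrix. Contracting $\mathcal X$ with the filter $R_k$ then acts as a Gaussian observation of $u_*$ with signal-to-noise ratio $\gamma=\lambda\tau^2\Gamma_L(s)$. This gives squared correlation $\phi(\gamma)$ with $u_*$, and hence a new matrix with parameter $F_{\lambda,L}(s)$. Above $\lambda_c$, the iteration passes $s=1$ in boundedly many steps, and SS-TPCA takes over.

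For the lower bound, we expand the low-degree correlation in Wick diagrams. The coefficient of each diagram contains the probability that an associated multigraph stays connected under random edge deletion. Bounding this probability by spanning trees reduces the sum to one over plane trees, at the price of a slightly larger weight on each leaf. The tree series converges if $F_\lambda(s)<s$ for some $s<1$, which is the condition $\lambda<\lambda_c$.

## 4 Discussion

The computational cost of not knowing the loadings is governed by the single ratio $r/\sqrt{2T}$, and it disappears when that ratio reaches one.

Theorem 2 is unconditional, but it concerns polynomials and Gaussian factors. When the degree bound is superlogarithmic it is standard evidence against polynomial-time algorithms. It is not a proof of their failure, and the general low-degree heuristic has counterexamples (Buhai et al., 2025). Algorithm 1 assumes that the signal strength and noise level are known, and in Theorem 6 also finitely many moments of $\Lambda$.

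We have not treated Bernoulli edges or the case $m_1=0$. Without self-loops, we match the lower bound only for $r=o(\sqrt T)$. We conjecture that the threshold there is $\max\{1,1/\tau\}$ for all growing $r=o(p)$.

## References

- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
- Anandkumar, A., Deng, Y., Ge, R. and Mobahi, H. (2017). Homotopy analysis for tensor PCA. *COLT*.
- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
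- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Feldman, M. (2023). Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.* 196.
- Fu, D., Jones, C., Sohn, Y. and Wein, A. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
- Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.
- Kunisky, D., Moore, C. and Wein, A. (2024). Tensor cumulants for statistical inference on invariant distributions. *FOCS*.
- Lei, J., Zhang, A. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52.
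- Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.
- Li, Z. (2026). Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
- Liu, J., Zheng, L., Zhang, Z. and Allen, G. (2023). Joint semi-symmetric tensor PCA for integrating multi-modal populations of networks. arXiv:2312.14416.
- Lyu, Z. and Xia, D. (2023). Optimal estimation and computational limit of low-rank Gaussian mixtures. *Ann. Statist.* 51.
- Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*.
- Moshe, M. and Zinn-Justin, J. (2003). Quantum field theory in the large $N$ limit: a review. *Phys. Rep.* 385.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
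- Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.
- Weylandt, M. and Michailidis, G. (2022). Multivariate analysis for multiple network data via semi-symmetric tensor PCA. arXiv:2202.04719.
- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.
- Zhang, Z., Allen, G., Zhu, H. and Dunson, D. (2019). Tensor network factorizations: relationships between brain structural connectomes and traits. *NeuroImage* 197.

# Supplementary Materials

We work in the model of Section 3.2 unless $\Lambda=I$ is specified. Note that $m_1^2\le\Gamma(s)\le1/(1-s)$ and $m_2\ge m_1^2$. For matrices, $o_P$ and $O_P$ refer to the operator norm. In limiting arguments we pass freely to subsequences along which bounded parameters converge.

## A The Scalar Recursion

Let $\lambda(s)$ be the expression in braces in (4). It is the unique positive solution $\lambda$ of $F_\lambda(s)=s$. The ratio $F_\lambda(s)/\lambda$ increases in both $\lambda$ and $s$, so $F_{\lambda_c}(s)\ge s$ on $[0,1)$. From (4), using $s\to1$ and $s=1/2$ for the lower bounds,
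$$\max\{1,1/(2\tau)\}\le\lambda_c\le1+1/(\tau|m_1|).\tag{A.1}$$
Since $\phi(t\gamma)\ge t\phi(\gamma)$ for $0\le t\le1$, we also have
$$F_{\lambda_c}(0)\ge\frac{\Gamma(0)}{\Gamma(1/2)}F_{\lambda_c}(1/2)\ge\frac{m_1^2}4.\tag{A.2}$$

**Lemma A.1.** *(a) For $\Lambda=I$, formulas (2) and (4) agree.*

*(b) There is $L=L(\varepsilon,c_0)$ such that, if $\lambda\ge(1+\varepsilon)\lambda_c$, then $s_1\ge m_1^2/4$, and $s_{k+1}\ge qs_k$ whenever $s_k\le q$.*

*(c) There is $c=c(\varepsilon,c_0)>0$ such that, if $\lambda'\le(1-\varepsilon/2)\lambda_c$, then $F_{\lambda'}(s)\le s-c$ for some $s\in(0,1-c]$.*

*Proof.* (a) Here $\Gamma(s)=1/(1-s)$, and $F_\lambda(s)=s$ becomes
$$s^2-(1+\lambda\tau^2)s+\lambda^2\tau^2=0.$$
A real root requires $1+\lambda\tau^2\ge2\lambda\tau$. For $\tau<1$ this gives $\lambda(s)\le1/(2\tau-\tau^2)$, with equality at $s=1/(2-\tau)$. For $\tau\ge1$, the equivalent form $\tau^2\lambda(\lambda-s)=s(1-s)$ gives $s<\lambda(s)<1$, so the supremum is one.

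(b) Choose $L\ge1$ with $\sum_{n>L}q^{-n}\le\varepsilon c_0^2$. Then $(1+\varepsilon)\Gamma_L\ge\Gamma$ on $[0,1/q]$. On that interval,
$$F_{\lambda,L}(s)\ge q^3F_{\lambda_c}(s)\ge q^3s.$$
For $s\in[1/q,q]$, monotonicity gives $F_{\lambda,L}(s)\ge q^2\ge qs$. The bound on $s_1$ follows from (A.2).

(c) Choose $\bar s\in(0,1)$ with $\lambda(\bar s)\ge(1-\varepsilon/4)\lambda_c$. Then $\bar s\ge F_{\lambda_c/2}(0)\ge m_1^2/16$ and $\lambda'\le(1-\varepsilon/4)\lambda(\bar s)$. For $s=(1-\varepsilon/8)\bar s$, we obtain $F_{\lambda'}(s)\le(1-\varepsilon/4)\bar s=s-\varepsilon\bar s/8$. ∎

## B Proofs of the Low-Degree Bounds

Let $\mathsf P_D$ be the entrywise $L^2$ projection onto polynomials of degree at most $D$ in the data. Then $\operatorname{Corr}_{\le D}^2(x)=\mathbb E\|\mathsf P_Dx\|^2/\mathbb E\|x\|^2$.

**Proposition B.1.** *Let $\eta\in(0,1)$, $D\le\eta\min\{p,T\}$ and $\lambda'=(1+\eta)^3\lambda$. Suppose $s\in(0,1)$ satisfies*
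$$\lambda'\phi\big(\lambda'\tau^2\Gamma(s)\big)+\lambda'\sqrt{D/(\eta T)}\le s.\tag{B.1}$$
*Then, under the Gaussian prior,*
$$\mathbb E\|\mathsf P_DS\|^2\le(1+\eta)\frac{r^2}p\Gamma(s),\qquad\mathbb E\|\mathsf P_Du_*\|^2\le\frac s\lambda.$$
*If only $\mathcal X^\circ$ is observed, it suffices that (B.1) hold with $\Gamma(s)-m_1^2$ in place of $\Gamma(s)$.*

*Proof.* Put $\gamma=\lambda'\tau^2\Gamma(s)$ and $\alpha=\phi(\gamma)$. Then
$$\alpha^2+(1-\alpha)^2\gamma=\phi(\gamma).\tag{B.2}$$
Let $x$ be $S$ or $u_*$. The proof has five parts.

**I. A cumulant bound.** This part is Lemma 2.2 of Li (2026), whose short proof we include in our setting.

Give the space $\mathbb H$ of semi-symmetric tensors one half of the Frobenius inner product. The noise $\mathcal E$ is then a standard Gaussian vector in $\mathbb H$. Write $\mathcal X=Z+\mathcal E$. Split $u_*=u'+u''$ into independent centered Gaussian vectors with covariances $\alpha I/T$ and $(1-\alpha)I/T$.

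Let $\kappa_n(u')$ be the joint cumulant tensor of $x$ and $n$ copies of $Z$, conditional on $u'$. Put $\mathcal K_n=\mathbb E[\kappa_n(u')\mid u_*]$. Work with one entry of $x$ at a time. For a polynomial $f$ of degree at most $D$,
$$\mathbb E[xf(\mathcal X)]=\sum_{n\le D}\frac{\mathbb E\langle\kappa_n(u'),\nabla^nf(\mathcal X)\rangle}{n!}=\sum_{n\le D}\frac{\mathbb E\langle\mathcal K_n,\nabla^nf(\mathcal X)\rangle}{n!}=\mathbb E[hf(\mathcal X)],$$
where $h=\sum_{n\le D}\langle\mathcal K_n,H_n(\mathcal E)\rangle/n!$ and $H_n$ is the Hermite tensor.

The first equality is the moment–cumulant identity, applied conditionally on $(u',\mathcal E)$. The second holds because $u'$ and $\mathcal X$ are independent given $u_*$. The third is Gaussian integration by parts. Hence $\mathsf P_Dx=\mathsf P_Dh$. Summing over entries and using Hermite orthogonality,
$$\mathbb E\|\mathsf P_Dx\|^2\le\sum_{n\le D}\frac{2^{-n}}{n!}\,\mathbb E\|\mathcal K_n\|^2.\tag{B.3}$$
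Here $\|\mathcal K_n\|$ is the Euclidean norm of the full array, and $2^{-n}$ accounts for the inner product on $\mathbb H$.

**II. Diagram expansion.** Consider points $0,1,\dots,n$. Each of the points $1,\dots,n$ has two *slots*, for the indices of $S$, and one *leg*, for the index of $u_*$. The root $0$ has only two slots if $x=S$, and only a leg if $x=u_*$. Let $n_s$ count the points with slots and $n_l$ count the legs. Thus $n_s+n_l=2n+1$.

A *diagram* consists of a perfect matching $\mu$ of the slots and a partial matching $\nu$ of the legs. Let $k$ be the number of unmatched legs. The matching $\mu$ divides the points with slots into cycles. Put
$$\operatorname{wt}(\mu)=\prod_{\text{cycles }\mathfrak c}r\,m_{|\mathfrak c|}.$$
Let $G$ be the multigraph whose edges are the pairs in $\nu$ and whose nodes are the cycles, together with the root if $x=u_*$. Let $\operatorname{Rel}(G)$ be the probability that $G$ is connected when each edge is kept independently with probability $1-\alpha$.

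Write $\delta_\mu$ and $\delta_\nu$ for the products of Kronecker deltas over matched pairs, and put $g=\sqrt Tu_*$. We claim that
$$\mathcal K_n=d^np^{-n_s}T^{-n_l/2}\sum_{(\mu,\nu)}\operatorname{wt}(\mu)\,\alpha^k\operatorname{Rel}(G)\;\delta_\mu\otimes\delta_\nu\otimes H_k(g),\tag{B.4}$$
with $H_k(g)$ placed on the unmatched legs.

Indeed, a joint cumulant of Gaussian monomials is the sum over connected Wick pairings. Pairing the factors of $V_*$ gives $p^{-n_s}\operatorname{wt}(\mu)\delta_\mu$. Each pair of factors of $u''$ contributes $(1-\alpha)/T$, and these pairs must connect all the nodes. The remaining legs carry $u'$.

To average the remaining legs given $u_*$, use
$$\mathbb E\big[e^{\langle y,u'\rangle}\mid u_*\big]=\exp\Big(\frac{\alpha\langle y,g\rangle}{\sqrt T}-\frac{\alpha^2\|y\|^2}{2T}\Big)\exp\Big(\frac{\alpha\|y\|^2}{2T}\Big).$$
The second factor pairs some of these legs, with weight $\alpha/T$ per pair and no connectivity requirement. The first places $(\alpha/\sqrt T)^kH_k(g)$ on the others. For fixed $\nu$, summing over which pairs came from $u''$ gives $T^{-|\nu|}\operatorname{Rel}(G)$. This proves (B.4).

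**III. Removing cross terms.** Let $\pi$ be a perfect matching of $2j$ indices with values in $[N]$, and let $\xi\sim N(0,I_N)$. Wick's formula gives
$$\sum_{\pi'}\langle\delta_\pi,\delta_{\pi'}\rangle=\mathbb E\|\xi\|^{2j}=N(N+2)\cdots(N+2j-2)\le(N+j-1)^j.\tag{B.5}$$
For the slot matchings, this row sum is at most $((1+\eta)p)^{n_s}$.

For the legs, terms with different $k$ are orthogonal. For equal $k$, the covariance of $H_k(g)$ is the sum over all bijections between the two sets of unmatched legs.

Complete $\nu$ to a perfect matching by joining its unmatched legs to $k$ new indices in a fixed order. Each pair consisting of a matching $\nu'$ and a bijection then determines a distinct perfect matching of the same $n_l+k$ indices. Its contribution is the inner product of the two corresponding delta tensors. By (B.5), the row sum for the legs is at most $(1+\eta)^{n_l}T^{(n_l+k)/2}$.

The Gram matrix $A$ of the tensors $\delta_\mu\otimes\delta_\nu\otimes H_k(g)$ has nonnegative entries. Hence $\sum_{ij}c_ic_jA_{ij}\le\sum_ic_i^2\sum_jA_{ij}$ for any real coefficients $c_i$. Since $n_l-k=2|\nu|$, we obtain
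$$\frac{2^{-n}}{n!}\mathbb E\|\mathcal K_n\|^2\le(1+\eta)^{2n+1}p^{n-n_s}\frac{(\lambda/2)^n}{n!}\sum_{(\mu,\nu)}\operatorname{wt}(\mu)^2\alpha^{2k}T^{-|\nu|}\operatorname{Rel}(G)^2.\tag{B.6}$$
The factor $p^{n-n_s}$ is $1/p$ for $x=S$ and $1$ for $x=u_*$.

**IV. Reduction to trees.** Only connected $G$ contribute. Suppose $G$ has $N$ nodes and $N-1+e$ edges, and let $\operatorname{st}(G)$ be its number of spanning trees. A union bound and the binomial theorem give
$$\operatorname{Rel}(G)\le\operatorname{st}(G)(1-\alpha)^{N-1},\qquad\operatorname{st}(G)\le\binom{|\nu|}e\le(1+\eta)^n\eta^{-e}.$$
Therefore
$$\operatorname{Rel}(G)^2\le(1+\eta)^n\eta^{-e}\operatorname{st}(G)(1-\alpha)^{2(N-1)}.$$

Call a diagram a *tree diagram* if its multigraph is a tree. A diagram with a chosen spanning tree is the same as a tree diagram together with $e$ disjoint pairs of its unmatched legs.

Set aside the case $x=u_*$, $n=0$, which contributes exactly $\alpha^2$ to (B.3). Every other tree diagram has $k\le n\le D$ unmatched legs. Since $(2e-1)!!\le D^e$ for $2e\le D$, the sum over the extra pairs satisfies
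$$\sum_e\binom k{2e}(2e-1)!!\,\alpha^{2(k-2e)}(\eta T)^{-e}\le\omega^k,\qquad\omega=\alpha^2+\sqrt{D/(\eta T)}.$$
Thus (B.6) is at most
$$(1+\eta)\,p^{n-n_s}\frac{(\lambda'/2)^n}{n!}\sum_{\text{tree diagrams}}\operatorname{wt}(\mu)^2\Big(\frac{(1-\alpha)^2}T\Big)^{|\nu|}\omega^k.\tag{B.7}$$

**V. Summing the trees.** Each cycle of a tree diagram has an *entry point*. This is the root if the cycle contains it, and otherwise the point whose leg leads toward the root. Traverse the cycle starting from the first slot of its entry point. This orders its other points and selects one of two slots at each.

Tree diagrams therefore correspond bijectively to the following data: a plane rooted shape, one of $n!$ labelings, and a choice of slot at every non-entry point. Summing (B.7) over the last two choices leaves these weights on the shape:

- each non-entry point of a cycle has weight $\lambda'$, multiplied by $\omega$ if its leg is unmatched;
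- each non-root cycle with $j$ non-entry points has weight $\frac{\lambda'}2\cdot\frac{(1-\alpha)^2}T\cdot r^2m_{j+1}^2=(1-\alpha)^2\lambda'\tau^2m_{j+1}^2$;
- for $x=S$, a root cycle with $j$ non-entry points has weight $r^2m_{j+1}^2$.

A *branch* is a non-entry point together with everything beyond its leg. Let $b_h$ be the total weight of branches with at most $h$ generations of cycles. All weights are nonnegative, so we may drop the restriction $n\le D$. Then
$$b_0=\lambda'\omega,\qquad b_{h+1}=\lambda'\big(\omega+(1-\alpha)^2\lambda'\tau^2\Gamma(b_h)\big).$$
By (B.1), (B.2) and induction, $b_h\le s$ for every $h$.

For $x=S$, summing over the root cycle bounds (B.3) by $(1+\eta)r^2\Gamma(s)/p$. For $x=u_*$, the bound is
$$(1+\eta)\big(\alpha^2+(1-\alpha)^2\gamma\big)\le(1+\eta)s/\lambda'\le s/\lambda.$$

Finally, suppose only $\mathcal X^\circ$ is observed. Part I applies in the subspace of tensors with zero diagonals, and replaces $\mathcal K_n$ by its orthogonal projection in each of the $n$ data factors. A non-root cycle of length one contributes an identity matrix, which this projection annihilates. Delete those diagrams, and bound the norm of the projection by the norm of the remaining sum. In the branch recursion, $\Gamma$ becomes $\Gamma-m_1^2$. Defining $\gamma$ with this function proves the last claim. ∎

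**Proof of Theorem 2 and the lower bound in Theorem 6.** Choose $\eta=\eta(\varepsilon)$ with $(1+\eta)^3(1-\varepsilon)\le1-\varepsilon/2$, and take $s$ from Lemma A.1(c). By (A.1), $\lambda'^2/T\le C/\min\{T,r^2\}$. Hence (B.1) holds for $D\le c\min\{r^2,T,p\}$ with $c$ small. Since $\Gamma(s)\le1/(1-s)\le C$, we get $\mathbb E\|\mathsf P_DS\|^2\le Cr^2/p$. It remains to note that
$$\mathbb E\|S\|^2=rm_2(1+1/p)+r^2m_1^2/p\ge c_0^2r.\qquad∎$$

**Proof of Theorem 5(a).** Use the same $\eta$, so that $\lambda'\tau\le1-\varepsilon/2$, and take $s=\varepsilon/2$. Here $\Gamma(s)-m_1^2=s/(1-s)$. Since $\phi(\gamma)\le\gamma$, the left side of the modified (B.1) is at most
$$(1-\varepsilon/2)s+\sqrt{2D/(\eta r^2)}.$$
This is at most $s$ when $D\le cr^2$. Conclude as above. ∎

## C Analysis of the Algorithm

Write $W$ for a GOE matrix divided by $\sqrt p$, and put $\beta(B)=r^{-1}\operatorname{Tr}SB$. Let $\psi(y)=y+1/y$ for $y\ge1$, and $\psi(y)=2$ for $y\le1$.

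We use three standard facts. The spectrum of $W$ converges to the semicircle law $\sigma$. Its operator norm converges to 2. Independent copies of $W$ converge jointly, in normalized traces of polynomials, to free semicircular variables (Anderson et al., 2010, Theorem 5.4.2).

The first lemma is the usual spiked-matrix calculation, in the form we need for $r=o(p)$.

**Lemma C.1.** *Let the signal be regular, and let $s\ge0$ and $y$ be bounded.*

*(a) For fixed $n$, $V_*^\top U_n(sS+\sqrt sW;s)V_*=s^n\Lambda^n+o_P(1)$.*

*(b) The top $r$ eigenvectors of a matrix $Y=yS+W+o_P(1)$ have overlap $r^{-1}\sum_i\psi'(y\ell_i)+o_P(1)$.*

*Proof.* Replacing $V_*$ by its orthonormal polar factor changes $V_*$ and $S$ by $o(1)$ in operator norm. We may therefore assume $V_*^\top V_*=I$.

(a) Fix a polynomial $f$ and a unit vector $v$, and condition on the eigenvalues of $W$, with $\|W\|_{\rm op}\le3$. By rotation invariance and concentration on the sphere, $v^\top f(W)v$ differs from $p^{-1}\operatorname{Tr}f(W)$ by more than $\delta$ with probability at most $2e^{-c\delta^2p}$. A union bound over a $1/4$-net of $9^r$ unit vectors in the range of $V_*$ gives
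$$V_*^\top f(W)V_*=\Big(\int f\,d\sigma\Big)I+o_P(1).$$
In particular, for $N=\sqrt sW$, the matrix $V_*^\top U_n(N;s)V_*$ is $o_P(1)$ when $n\ge1$.

As formal power series, $\sum_nz^nU_n(M;s)=((1+sz^2)I-zM)^{-1}$. For $M=N+sS$, the resolvent identity gives
$$U_n(M;s)=U_n(N;s)+s\sum_{i+j=n-1}U_i(N;s)\,S\,U_j(M;s).$$
Thus $V_*^\top U_n(M;s)V_*=s\Lambda V_*^\top U_{n-1}(M;s)V_*+o_P(1)$, and (a) follows by induction.

(b) Consider the probability measures
$$\varrho_\theta(dt)=\frac{\sigma(dt)}{1+\theta^2-\theta t}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dt),$$
where the atom is absent for $|\theta|\le1$. They satisfy $\int U_n(t;1)\,d\varrho_\theta=\theta^n$. For $|\theta|<1$ this follows from the generating function and the orthonormality of the $U_n(\cdot\,;1)$ under $\sigma$. For $|\theta|>1$ the two terms contribute $\theta^{-n-2}$ and $\theta^n-\theta^{-n-2}$. The case $|\theta|=1$ follows by continuity.

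Apply (a) with $s=1$ and with $y\Lambda$ in place of $\Lambda$; its proof used only boundedness of $\Lambda$. The measure $f\mapsto r^{-1}\operatorname{Tr}V_*^\top f(Y)V_*$ then has the same weak limit as $r^{-1}\sum_i\varrho_{y\ell_i}$. That limit has no atom at 2.

By interlacing and $r=o(p)$, the $(r+1)$st eigenvalue of $Y$ is at most $2+o_P(1)$, and the $r$th is at least $2-o_P(1)$. For any $\delta>0$, the projector onto the top $r$ eigenvectors therefore lies, with probability tending to one, between the spectral projectors of $(2+\delta,\infty)$ and $(2-\delta,\infty)$. Since $\varrho_\theta((2,\infty))=\psi'(\theta)$, the claim follows. ∎

Define
$$\mathcal A(B)=\frac{(\operatorname{Tr}X_tB)_{t\le T}}{\sqrt{2pT}},\qquad\mathcal Y(w)=\frac{\mathcal X\bar\times_3w}{\sqrt p}.$$
These maps satisfy
$$(B,\mathcal Y(w))=\frac{\sqrt{2T}}p\langle\mathcal A(B),w\rangle.\tag{C.1}$$

**Proposition C.2.** *Fix $K,L\ge1$. Suppose the signal is regular and $\lambda r^2\to\infty$. Suppose also that, for $1\le k\le K-1$, the numbers $s_k$ are bounded and the increments $s_k-s_{k-1}$ are bounded away from zero. Then*
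$$\sqrt\lambda\langle u^{(0)},u_*\rangle=(1+o_P(1))\sqrt{s_K},\qquad\mathcal Y(u^{(0)})=\sqrt{s_K}\,S+W+o_P(1+\sqrt{s_K}).$$

*Proof.* The argument has four parts.

**I. Conditioning.** The algorithm reads the data only through $\mathcal A(B_0),\mathcal Y(w_0),\mathcal A(B_1),\mathcal Y(w_1),\dots$. Each argument is determined by the earlier answers. Given those answers, the component of the noise in $\{\text{queried }w_j\}^\perp\otimes\{\text{queried }B_j\}^\perp$ keeps its original Gaussian law. This follows by induction from the independence of orthogonal Gaussian projections.

Let $P_k$ project onto $\{w_0,\dots,w_{k-1}\}^\perp$, and let $\Pi_k$ project onto the span of $B_0,\dots,B_k$. On an enlarged probability space we have, exactly,
$$a_k:=P_k\mathcal A(B_k)=P_k\big(\sqrt\lambda\,\tau\beta(B_k)u_*+g_k/\sqrt T\big),\qquad w_k=a_k/\|a_k\|,\tag{C.2}$$
$$(I-\Pi_k)\mathcal Y(w_k)=(I-\Pi_k)\big(\sqrt\lambda\langle w_k,u_*\rangle S+W_k\big).\tag{C.3}$$
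Here $g_k\sim N(0,I_T)$ and $W_k$ is a copy of $W$. Each is independent of everything that precedes it.

Put $t_k=\sqrt{s_{k+1}-s_k}$, $\gamma_k=\lambda\tau^2\Gamma_L(s_k)$ and $\gamma_{-1}=0$. Write $\simeq$ for equality up to a factor $1+o_P(1)$. We prove by induction on $k\le K-1$ that
$$\sqrt\lambda\langle w_k,u_*\rangle\simeq t_k,\qquad\|P_{k+1}u_*\|^2\simeq\frac1{1+\gamma_k},\qquad\mathcal Y(w_k)=t_kS+W_k+o_P(1+t_k).\tag{C.4}$$
Assume (C.4) for all smaller indices.

**II. The matrix $B_k$.** For $j\le k$, we have $M_j=s_jS+N_j+o_P(1)$, where $N_j=\sum_{i<j}t_iW_i$ has the law of $\sqrt{s_j}W$. Lemma C.1(a) gives
$$\beta(R_j)=\Gamma_L(s_j)+o_P(1).$$

Because $S$ has rank $o(p)$ and bounded norm, it does not affect limits of normalized traces. Realize the free limit of $N_j$ on the full Fock space as the sum $\xi(h_j)$ of the creation and annihilation operators of $h_j=\sum_{i<j}t_ie_i$. We have
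$$\xi(h)h^{\otimes n}=h^{\otimes(n+1)}+\|h\|^2h^{\otimes(n-1)}.$$
So $U_n(\xi(h_j);s_j)$ maps the vacuum to $h_j^{\otimes n}$. Since $\langle h_i,h_j\rangle=s_{\min(i,j)}$, it follows that
$$(R_i,R_j)=\Gamma_L(s_{\min(i,j)})+o_P(1).$$

Set $R_{-1}=0$, $\Delta_0=m_1^2$ and $\Delta_j=\Gamma_L(s_j)-\Gamma_L(s_{j-1})$. The $\Delta_j$ are bounded above and away from zero. The differences $R_j-R_{j-1}$ have Gram matrix $\operatorname{diag}(\Delta_j)+o_P(1)$. Therefore
$$B_k=\frac{R_k-R_{k-1}}{\sqrt{\Delta_k}}+o_P(1),\qquad\|B_k\|_{\rm op}=O_P(1),\qquad\beta(B_k)\simeq\sqrt{\Delta_k}.$$

**III. The vector $w_k$.** Put $v=\|P_ku_*\|^2$ and $\chi=\sqrt{\lambda v}\,\tau\beta(B_k)$. Then
$$\chi^2\simeq\frac{\gamma_k-\gamma_{k-1}}{1+\gamma_{k-1}}\ge c\min\{1,\lambda\tau^2\}.$$
As $\lambda\tau^2T=\lambda r^2/2$, we have $\chi\sqrt T\to\infty$ in probability.

By (C.2), the component of $a_k$ along $P_ku_*$ is $\chi+O_P(T^{-1/2})\simeq\chi$. Its orthogonal component has norm $1+o_P(1)$. Hence $\langle w_k,u_*\rangle>0$ with probability tending to one, and
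$$\|P_{k+1}u_*\|^2\simeq\frac v{1+\chi^2}\simeq\frac1{1+\gamma_k},\qquad\langle w_k,u_*\rangle^2\simeq\frac{v\chi^2}{1+\chi^2}\simeq\phi(\gamma_k)-\phi(\gamma_{k-1})=\frac{t_k^2}\lambda.$$

**IV. The matrix $\mathcal Y(w_k)$.** Since the $B_j$ have bounded operator norm, $\Pi_kS=O_P(r/p)$ and $\Pi_kW_k=O_P(1/p)$.

For $j<k$, the vector $\mathcal A(B_j)$ lies in the span of $w_0,\dots,w_j$, so it is orthogonal to $w_k$. Thus (C.1) gives
$$\Pi_k\mathcal Y(w_k)=\frac{\sqrt{2T}}p\|a_k\|B_k,\qquad\|a_k\|^2\simeq1+\chi^2.$$
If $\chi\le1$, this matrix is $O_P(\sqrt T/p)=o_P(1)$. If $\chi>1$, it is $O_P(\sqrt{\lambda v}\,r/p)=o_P(t_k)$, by Part III.

With (C.3), this completes the induction. The proposition follows by summing (C.4) with weights $t_k/\sqrt{s_K}$. ∎

**Proof of the upper bound in Theorem 6.** Take $L$ from Lemma A.1(b), and let $K$ be the first index with $s_K\ge q$. That lemma shows that $K$ is bounded and that the conditions on the $s_k$ in Proposition C.2 hold. By (A.1), $\lambda r^2\ge r\sqrt{T/2}\to\infty$.

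If $s_K$ is bounded, Lemma C.1(b) gives
$$\operatorname{Ov}(V^{(1)})=r^{-1}\sum_i\psi'(\sqrt{s_K}\,\ell_i)+o_P(1).$$
This is bounded away from zero, because $s_K\ge q$ and a positive fraction of the $\ell_i$ exceed $q^{-1/4}$.

If $s_K\to\infty$, then $\mathcal Y(u^{(0)})/\sqrt{s_K}=S+o_P(1)$. Between $cr$ and $r$ of its eigenvalues exceed $1/2$. The corresponding eigenvectors are all within $o_P(1)$ of the range of $V_*$, so the overlap is again bounded away from zero. ∎

The iterates (3) depend on the noise, so Theorem 1 needs a uniform estimate. From now on let $\Lambda=I$. For a rank-$r$ projector $Q$, put
$$\zeta(Q)=\frac{(\operatorname{Tr}E_tQ)_{t\le T}}{r\sqrt p},\qquad\Psi(w,y)=\max_Q\big\{y\beta(Q)+\langle w,\zeta(Q)\rangle\big\}.$$
Note that $\beta(VV^\top)=\operatorname{Ov}(V)$.

**Lemma C.3.** *(a) $\sup_Q\|\zeta(Q)\|=O_P\big(1+\sqrt{T/(pr)}\big)$.*

*(b) Suppose $T=o(pr)$. Uniformly over unit vectors $w$ and $y$ in a bounded interval, $\Psi(w,y)=\psi(y)+o_P(1)$. With the same uniformity, for $y\ge1$ every maximizer $Q$ satisfies*
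$$\beta(Q)=1-y^{-2}+o_P(1),\qquad\|\zeta(Q)-2w/y\|=o_P(1).$$

*Proof.* For a fixed unit vector $w$, the quantity $\Psi(w,y)$ is the average of the top $r$ eigenvalues of $yS+W$. It is a $\sqrt{2/(pr)}$-Lipschitz function of standard Gaussian variables. It therefore deviates from its median by more than $\delta$ with probability at most $2e^{-pr\delta^2/4}$.

We have $\sup_Q\|\zeta(Q)\|=\sup_{\|w\|=1}\Psi(w,0)$, and this is at most twice the maximum over a $1/2$-net of size $5^T$. A union bound proves (a).

For (b), first fix $w$. We have $\Psi(w,0)\to2$. For almost every $y$, the derivative of $\Psi$ in $y$ is the overlap of the top eigenspace. Lemma C.1(b) and bounded convergence give $\Psi(w,y)\to\psi(y)$ in probability. By (a), $\Psi$ is $O_P(1)$-Lipschitz in $(w,y)$. A union bound over a net of size $e^{O(T)}$ and arbitrarily small fixed mesh makes the convergence uniform.

By homogeneity, $\Psi$ is within some $\epsilon_p=o_P(1)$ of $\bar\Psi(w,y)=\|w\|\psi(y/\|w\|)$ for $1/2\le\|w\|\le2$ and bounded $y$. There $\nabla\bar\Psi$ is Lipschitz, with a constant independent of $T$.

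For a maximizer $Q$, the pair $(\zeta(Q),\beta(Q))$ is a subgradient of the convex function $\Psi$. Comparing difference quotients of step $\delta$ in every unit direction gives
$$\|(\zeta(Q),\beta(Q))-\nabla\bar\Psi(w,y)\|\le C\delta+2\epsilon_p/\delta.$$
Take $\delta=\sqrt{\epsilon_p}$. For $\|w\|=1$ and $y\ge1$, we have $\nabla\bar\Psi(w,y)=(2w/y,\,1-y^{-2})$. ∎

**Proof of Theorem 1.** Choose $K,L$ as in the proof of Theorem 6. In analyzing (3) we may absorb $\|u_*\|$ into $d$ and assume $\|u_*\|=1$. Put $y_k=\sqrt\lambda\langle u^{(k)},u_*\rangle$ and $Q_k=V^{(k)}V^{(k)\top}$. Then $Q_{k+1}$ attains $\Psi(u^{(k)},y_k)$, and
$$u^{(k+1)}\propto\sqrt\lambda\,\beta(Q_{k+1})u_*+\zeta(Q_{k+1}).\tag{C.5}$$
Proposition C.2 gives $y_0\ge q^{1/3}$ with probability tending to one. By (A.1),
$$\frac T{pr\lambda}\le\frac{\sqrt{2T}}p\to0.\tag{C.6}$$

*Bounded $\lambda$.* By (C.6), Lemma C.3(b) applies. Let $\theta_k$ be the angle between $u^{(k)}$ and $u_*$. Whenever $y_k\ge q^{1/3}$, the right side of (C.5) equals
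$$\sqrt\lambda(1-y_k^{-2})u_*+2u^{(k)}/y_k+o_P(1).$$
Since $\cos\theta_k=y_k/\sqrt\lambda$, we obtain
$$\tan\theta_{k+1}=\frac2{2+\lambda(1-y_k^{-2})}\tan\theta_k+o_P(1).$$
The error is uniform in $k$, and the multiplier is at most $2/(3-q^{-2/3})<1$.

The condition $y_k\ge q^{1/3}$ describes a cap around $u_*$ whose radius is bounded away from zero. With probability tending to one, the iteration therefore stays in this cap, and $\theta_k$ decreases geometrically to $o_P(1)$. Lemma C.3(b) gives $\operatorname{Ov}(V^{(k+1)})=1-y_k^{-2}+o_P(1)$, which proves the claim.

*Diverging $\lambda$.* Lemma C.3(a) and (C.6) give $\sup_Q\|\zeta(Q)\|=o_P(\sqrt\lambda)$. By Theorem 6, $\beta(Q_1)$ is bounded away from zero. Then (C.5) gives $u^{(1)}=u_*+o_P(1)$.

Whenever $y_k\ge\sqrt\lambda/2$, comparing $Q_{k+1}$ with the projector onto the range of $V_*$ gives $\beta(Q_{k+1})=1-o_P(1)$. Hence $u^{(k+1)}=u_*+o_P(1)$. These errors are uniform in $k$, so the claim holds for all $k\ge2$.

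Finally, in the bounded case $\tan\theta_0\le\sqrt\lambda$, so $\tan\theta_1\le C(\varepsilon)+o_P(1)$ whatever the limit of $\lambda$. One value of $k_0$, depending only on $\varepsilon$ and $\eta$, thus works for all subsequences. ∎

## D Remaining Proofs

**Proof of Proposition 3.** The least squares estimator maximizes $\sqrt\lambda\langle w,u_*\rangle\beta(Q)+\langle w,\zeta(Q)\rangle$ over unit vectors $w$ and rank-$r$ projectors $Q$. For bounded $\lambda\ge1+\varepsilon$, Lemma C.3(b) shows that the maximum over $Q$ is $\psi(\sqrt\lambda\langle w,u_*\rangle)+o_P(1)$, uniformly in $w$. Thus $\hat w=u_*+o_P(1)$, and the same lemma gives the overlap. If $\lambda\to\infty$, the noise term is $O_P(1)$, so the overlap tends to one.

For $\lambda\le1-\varepsilon$, it suffices to show $\mathbb E\|\mathbb E[S\mid\mathcal X,u_*]\|^2=o(r)$. The event $\lambda\|u_*\|^2>1-\varepsilon/2$ is independent of $S$ and has vanishing probability, so it contributes $o(r)$.

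Condition on a value of $u_*$ outside this event. Write $S=\sum_iv_iv_i^\top$. By the triangle inequality in $L^2$, it suffices to show that the posterior mean of $v_1v_1^\top$ has expected squared norm $O(1/p)$, since $r^2/p=o(r)$.

Reveal $\|v_1\|$ and all the other columns. Outside an event of probability $e^{-cp}$, what remains is the observation $Y=\sqrt{\theta p}\,vv^\top+E$. Here $v$ is uniform on the sphere, $E$ is GOE, and $\theta\le1-\varepsilon/3$.

Let $h(\theta)=\mathbb E\|\mathbb E[vv^\top\mid Y]\|^2$, which is nondecreasing. Let $\operatorname{KL}(\theta)$ be the divergence of the law of $Y$ from that of $E$. The I-MMSE identity (Guo et al., 2005) gives $\operatorname{KL}'(\theta)=ph(\theta)/4$. For an independent copy $v'$ of $v$, the second moment of the likelihood ratio gives
$$\operatorname{KL}(\theta)\le\log\mathbb E\,e^{\theta p\langle v,v'\rangle^2/2}\le-\tfrac12\log(1-\theta),$$
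because the even moments of $\sqrt p\langle v,v'\rangle$ are at most those of a standard Gaussian. Integrating $\operatorname{KL}'$ over $[1-\varepsilon/3,\,1-\varepsilon/6]$ yields $h(1-\varepsilon/3)=O(1/p)$. ∎

**Proof of Theorem 4.** On $[0,1)$, the map $F_\lambda$ converges to the convex function $F(s)=a^2/(1+b-s)$. We have $F(0)>0$, and Lemma A.1(c) gives a point of $(0,1)$ at which $F(s)<s$. Hence $s_*<1$, and $F(s)<s$ for all $s$ slightly larger than $s_*$.

Fix such an $s$. Since $\tau$ is bounded, $D=o(T)$. Also $\lambda^2D/T=2\lambda^2\tau^2D/r^2\to0$. Thus (B.1) eventually holds for a small fixed $\eta$. As $\mathbb E\|u_*\|^2=1$, this gives $\limsup\lambda\operatorname{Corr}_{\le D}^2(u_*)\le s$. Now let $s\downarrow s_*$.

For fixed $K,L$, the numbers $s_k$ converge to a strictly increasing sequence bounded by $s_*$. Moreover $\lambda r^2=\lambda\tau\,r\sqrt{2T}\to\infty$. Proposition C.2 gives $\lambda\langle u^{(0)},u_*\rangle^2=s_K+o_P(1)$. By monotonicity in $K$ and $L$, the limit of $s_K$ increases to the least fixed point of $F$, which is $s_*$. ∎

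**Proof of Theorem 5(b).** We use the following result of Feldman (2023). Consider a $T\times N$ matrix equal to a rank-one signal plus independent standard Gaussian entries, with $T\to\infty$ and $T/N\to0$. If the squared singular value of the signal is $(a+o(1))\sqrt{NT}$, then the squared correlation between the leading left singular vectors of the matrix and of the signal tends to $(1-a^{-2})_+$.

Here $N=\binom p2$. The diagonal of $S$ has squared norm $O_P(r^2/p)=o_P(r)$. The squared singular value of the signal is therefore
$$(1+o_P(1))\,d^2r/2=(a+o_P(1))\sqrt{NT}.$$
So $\langle\hat u,u_*\rangle^2\to1-a^{-2}>0$ in probability.

The proof of Lemma C.3(a) also applies to noise with zero diagonal. Since $\lambda\to\infty$ and (C.6) holds, we have, uniformly over rank-$r$ projectors,
$$\frac{\operatorname{Tr}Q(\mathcal X^\circ\bar\times_3\hat u)}{dr}=\langle\hat u,u_*\rangle\beta(Q)+o_P(1).$$
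The projector $\hat V\hat V^\top$ maximizes the absolute value of the left side. Comparing it with the projector onto the range of $V_*$ gives $\operatorname{Ov}(\hat V)\to1$ in probability. ∎
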